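\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{The Resolution Limit of Anchor-based Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AnchorNN algorithm clusters $n$ points using a $K$ nearest neighbor graph on $m$ random anchors. De Kergorlay and Higham proved that it recovers clusters exactly when they are a fixed distance $\delta$ apart and $C\log m\le K=o(m)$. We determine how small $\delta$ can be, throughout this range of $K$, for uniform data in $\R^d$ divided by a smooth gap. The threshold is given by one moment $\Psi$ of a Gamma distribution. If $\Psi/\delta$ is below a constant then, with high probability, all $n$ points are labeled correctly. If $\Psi/\delta\to\infty$ then the output is asymptotically that of a data set with no gap. The threshold is not the point at which the clusters become connected: recovery is still exact with of order $K^2\delta^{2-d}$ edges between them. The critical gap has two asymptotic forms, which meet at $K=m^{4/(d^2+3d+4)}$. In an explicit example the Adjusted Rand Index falls from $1$ to $0$ across the threshold.
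\end{abstract}

\section{Introduction and Motivation}\label{sec:int}

Anchor-based methods make spectral clustering affordable by basing the eigenvalue problem on a small set of representative points \cite{LSC,KASP}. De Kergorlay and Higham \cite{dKH} gave a consistency theory for one such method, AnchorNN. They assume that the clusters are a fixed distance $\delta>0$ apart, and that the numbers $m$ of anchors and $K$ of neighbors satisfy $C\log m\le K=o(m)$. Their proof shows that no edge of the graph joins two clusters. It follows that every data point is labeled correctly, a property which their Appendix~C attributes to the separation assumption.

For fixed $\delta$, any $m\to\infty$ is enough, so this theory does not show what is lost by subsampling. Experiments show a loss. On the `Cluster in cluster' data in \cite[Table~1]{dKH}, with $200$ anchors, the Adjusted Rand Index is $1$ at $K=15$ and $0.22$ at $K=23$. To see such a transition asymptotically, we let $\delta$ decrease as $m$ grows and ask for the narrowest gap that the algorithm resolves.

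Earlier work on this question mostly asks when the clusters are the connected components of a neighborhood graph; see \cite{Brito,MHvL} and, recently, \cite{KDZ}. Arias-Castro \cite{AC} also covers spectral clustering, and proves that several methods work at separations of nearly optimal order. Garc\'ia Trillos, He and Li \cite{GHL} allow edges between clusters. They show that, if these are sparse enough, the eigenvectors are close in $L^2$ to those of the separate clusters. This is a sufficient condition, and an $L^2$ estimate does not give exact recovery. Continuum limits for a fixed distribution are established in \cite{GS} for domains, in \cite{CG} for nearest neighbor graphs with $K\gg\log m$, and in \cite{BS} for intersecting manifolds. To our knowledge, none of these results locates the gap at which spectral clustering stops working.

We locate it here. Theorem~\ref{thm:exact} extends exact recovery into a regime where the graph is connected. Our main result, Theorem~\ref{thm:blind}, is the matching lower bound: beyond this regime the gap has no influence on the limiting output. Corollary~\ref{cor:explicit} makes the threshold explicit, and Proposition~\ref{prop:graph} compares it with the threshold for connectivity. The mechanism is a random analogue of the Neumann sieve in homogenization \cite{Dam}, where a perforated wall is insulating or transparent in the limit according to the size of its holes.

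\section{The AnchorNN Algorithm}\label{sec:alg}

The input is a set $X_n\subset\R^d$ of $n$ points, together with integers $k$ and $K<m\le n$. The algorithm of \cite{dKH} has four steps.
\begin{enumerate}
\item Draw a uniformly random subset $Y_m\subset X_n$ of $m$ anchors.
\item Join two anchors, written $x\sim y$, if either is one of the $K$ other anchors closest to the other. With $W$ the adjacency matrix, form $\Delta=\operatorname{diag}(W\1)-W$.
\item Map $Y_m$ into $\R^k$ using orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Delta$, and partition the image by $k$-means.
\item Give each point of $X_n$ the label of its nearest anchor.
\end{enumerate}
We take $k$-means to return a global minimizer. Our results hold for every choice of the eigenvectors and of the minimizer. Full spectral clustering is the case $m=n$, so it is covered too. An edge between anchors from different clusters will be called a \emph{cross edge}.

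\section{A Test Case}\label{sec:test}

Before stating the theorems, we describe what they give for an idealized `Cluster in cluster' data set. Let $D\subset\R^d$ be a box of volume $1$ with one side longer than the others. Remove a shell of width $\delta\to0$ around a fixed sphere that lies inside $D$ and has the same center. Sample uniformly from the two remaining pieces, and take $k=2$.

Let $\omega_d$ be the volume of the unit ball, and suppose that
\[
\frac{K}{\log m}\to a,\qquad \frac{m\omega_d\delta^d}{2\log m}\to b\ge a,\qquad \beta:=b-a-a\log\frac ba,
\]
where $a$ is a sufficiently large constant. Table~\ref{tab:test} gives the outcome, measured by the Adjusted Rand Index (ARI) \cite{HA}. Its entries are proved in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering
\caption{The test case, with probability tending to one.}\label{tab:test}
\begin{tabular}{lll}
\hline
 & anchor graph & AnchorNN\\
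\hline
$\beta>1-1/d$ & two components & ARI $=1$\\
$1/d<\beta<1-1/d$ & connected & ARI $=1$\\
$\beta<1/d$ & connected & ARI $=o(1)$\\
\hline
\end{tabular}
\end{table}

An argument through connected components can reach only the first row. The second row is nonempty for $d\ge3$. In the third row the algorithm cuts the box in half, and so cuts each cluster in half. If $b_*>a$ is the value of $b$ giving $\beta=1/d$, then the critical number of anchors is
\[
m=(1+o(1))\,\frac{2d\,b_*}{\omega_d}\,\delta^{-d}\log\frac1\delta ,
\]
however large $n$ may be.

\section{Resolution of AnchorNN spectral clustering}\label{sec:analysis}

\subsection{Setting for Resolution Analysis}

Let $d\ge2$, and let $D\subset\R^d$ be a bounded connected open set of volume $1$ with Lipschitz boundary. Let $\Gamma\subset D$ be a compact smooth hypersurface without boundary, and let $D_1,\dots,D_k$ be the components of $D\setminus\Gamma$. The clusters are
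\[
C_i:=\{x\in D_i:\dist(x,\Gamma)>\delta/2\},\qquad \Omega:=C_1\cup\dots\cup C_k .
\]
For small $\delta$, the least distance between two clusters is $\delta$. The set $X_n$ is an i.i.d.\ sample from the uniform distribution $\nu$ on $\Omega$. The parameters depend on $n$, and we always assume that
\begin{equation}\label{eq:standing}
m\to\infty,\qquad \delta\to0,\qquad C_0\log m\le K=o(m),
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $D$ and $\Gamma$. We write w.h.p.\ for ``with probability tending to $1$''.

\begin{defn}
AnchorNN is \textbf{exact} if w.h.p.\ its output is the partition $\{C_i\cap X_n\}_{i\le k}$.
\end{defn}

The opposite behavior is described in terms of $D$ alone. Let $v=(v_1,\dots,v_k)$ be orthonormal eigenfunctions for the $k$ smallest Neumann eigenvalues of $D$. Let $c_1,\dots,c_k\in\R^k$ minimize $\int_D\min_i|v-c_i|^2$, and let $A_i$ be the set on which $c_i$ is the center nearest to $v$. Write $\mathcal P(D)$ for the family of all partitions $(A_1,\dots,A_k)$ obtained in this way. It does not depend on the position of $\Gamma$.

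\begin{defn}
AnchorNN is \textbf{blind to the gap} if its output $(\widehat C_1,\dots,\widehat C_k)$ satisfies
\[
\inf_{(A_i)\in\mathcal P(D)}\ \sum_{i=1}^k \pi\big(\1_{\widehat C_i}\nu_n,\ \1_{A_i}\,dx\big)\to0\quad\text{in probability},
\]
where $\nu_n$ is the empirical measure of $X_n$ and $\pi$ is the L\'evy--Prokhorov metric on finite measures.
\end{defn}

\subsection{Main Result}

Let $T$ be a sum of $K$ independent exponential variables of mean $1$, and define
\begin{equation}\label{eq:Psi}
\mu:=\frac{m\omega_d\delta^d}{2},\qquad p:=\frac{d+3}{2},\qquad
\Psi:=\E\Big[\Big(\frac T\mu-1\Big)_+^{p}\Big].
\end{equation}
Thus $\mu$ is essentially the expected number of anchors in a half ball of radius $\delta$. For given $m$ and $K$, the ratio $\Psi/\delta$ decreases as $\delta$ increases.

\begin{thm}[Exact recovery]\label{thm:exact}
There is $\varepsilon_0>0$, depending only on $D$ and $\Gamma$, such that AnchorNN is exact whenever \eqref{eq:standing} holds and $\Psi\le\varepsilon_0\delta$.
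\end{thm}

This condition cannot be relaxed by any unbounded factor.

\begin{thm}[Lower bound]\label{thm:blind}
If \eqref{eq:standing} holds and $\Psi/\delta\to\infty$, then AnchorNN is blind to the gap.
\end{thm}

The threshold comes from a balance of two costs. Near it there are about $K^2\delta^{1-d}\Psi$ cross edges, and this is the value of $u^T\Delta u$ for a cluster indicator $u$. A smooth function that varies inside the clusters costs about $K^2\delta^{2-d}$. Two further points have to be proved. For Theorem~\ref{thm:exact}, cross edges must nowhere gather enough to change a single label. For Theorem~\ref{thm:blind}, an eigenvector must be unable to avoid their cost by local adjustments.

To make the threshold explicit, put
\[
\Lambda(t):=t-K-K\log\frac tK,\qquad
\delta_K:=\Big(\frac{2K}{m\omega_d}\Big)^{1/d},\qquad
\kappa_d:=\frac{4}{d^2+3d+4}.
\]
Here $\delta_K$ is the gap for which $\mu=K$. It is the typical distance from a point beside a wide gap to its $K$th nearest anchor.

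\begin{corollary}[The critical gap]\label{cor:explicit}
Assume \eqref{eq:standing} and $K=m^{\kappa+o(1)}$.
\begin{enumerate}
\item[(a)] Let $0\le\kappa<\kappa_d$ and $\beta_*:=(1-\kappa/\kappa_d)/d$. Suppose that $\mu\ge K$ and $\Lambda(\mu)/\log m\to\beta\in[0,\infty]$. Then AnchorNN is exact if $\beta>\beta_*$ and blind to the gap if $\beta<\beta_*$. It is also blind to the gap if $\mu\le K$.
\item[(b)] Let $\kappa_d<\kappa\le1$, and write $\delta=(1-s)\delta_K$. There is $c>0$ such that AnchorNN is exact if $s\le c\,\delta_K^{2/(d+3)}$. It is blind to the gap if $s/\delta_K^{2/(d+3)}\to\infty$.
\end{enumerate}
\end{corollary}

In case (a) the critical gap is wider than $\delta_K$, and failure is caused by rare anchors with unusually distant neighbors. In case (b) it is narrower than $\delta_K$. The corollary also gives the upper limit on $K$ that replaces $K=o(m)$. For example, if $\log m\ll\mu=m^{o(1)}$, the transition is at
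\[
K=\mu-(1+o(1))\sqrt{(2/d)\,\mu\log m}.
\]

Finally, we compare with the point at which the clusters cease to be components.

\begin{prop}\label{prop:graph}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] If $\Psi/\delta$ is bounded away from $0$ and $\infty$, then w.h.p.\ the anchor graph is connected and has $\Theta(K^2\delta^{2-d})$ cross edges.
\item[(b)] Let $K=m^{o(1)}$, $\mu\ge K$ and $\Lambda(\mu)/\log m\to\beta$. Then w.h.p.\ the components of the graph are the sets $C_i\cap Y_m$ if $\beta>1-1/d$, and the graph is connected if $\beta<1-1/d$.
\end{enumerate}
\end{prop}

\section{Summary}

For uniform data with a smooth gap, the exact recovery property of \cite{dKH} extends to $\Psi\le\varepsilon_0\delta$, and the gap becomes invisible once $\Psi/\delta\to\infty$. The threshold depends on $m$ and $K$ but not on $n$. It lies past the point at which the graph becomes connected, so the eigenvectors resolve gaps that connected components do not. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:further} records their scope.

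\begin{thebibliography}{10}

\bibitem{AC} E.~Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. \emph{IEEE Transactions on Information Theory}, 57:1692--1706, 2011.

\bibitem{Brito} M.~R. Brito, E.~L. Ch\'avez, A.~J. Quiroz, and J.~E. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. \emph{Statistics and Probability Letters}, 35:33--42, 1997.

\bibitem{BS} L.~Bungert and D.~Slep\v{c}ev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.

\bibitem{CG} J.~Calder and N.~Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Applied and Computational Harmonic Analysis}, 60:123--175, 2022.

\bibitem{LSC} X.~Chen and D.~Cai. Large scale spectral clustering with landmark-based representation. In \emph{Proceedings of AAAI}, 2011.

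\bibitem{Dam} A.~Damlamian. Le probl\`eme de la passoire de Neumann. \emph{Rend. Sem. Mat. Univ. Politec. Torino}, 43:427--450, 1985.

\bibitem{dKH} H.-L. de Kergorlay and D.~J. Higham. Consistency of anchor-based spectral clustering. arXiv:2006.13984, 2020.

\bibitem{GHL} N.~Garc\'ia Trillos, P.~He, and C.~Li. Large sample spectral analysis of graph-based multi-manifold clustering. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. A variational approach to the consistency of spectral clustering. \emph{Applied and Computational Harmonic Analysis}, 45:239--281, 2018.

\bibitem{GW} M.~Gr\"uter and K.-O. Widman. The Green function for uniformly elliptic equations. \emph{Manuscripta Mathematica}, 37:303--342, 1982.

\bibitem{HA} L.~Hubert and P.~Arabie. Comparing partitions. \emph{Journal of Classification}, 2:193--218, 1985.

\bibitem{KDZ} S.~Kinger, L.~Dyballa, and S.~W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

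\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{MHvL} M.~Maier, M.~Hein, and U.~von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. \emph{Theoretical Computer Science}, 410:1749--1764, 2009.

\bibitem{Pol} D.~Pollard. Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 9:135--140, 1981.

\bibitem{KASP} D.~Yan, L.~Huang, and M.~I. Jordan. Fast approximate spectral clustering. In \emph{Proceedings of KDD}, 2009.

\end{thebibliography}

\begin{appendices}

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:blind}}\label{app:proofs}

All statements are for sufficiently large $n$. Unless we say otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $D$ and $\Gamma$. In particular, they do not change when $C_0$ is increased. Balls are open. We set
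\[
r:=(K/m)^{1/d},\qquad \ell:=\log(1/r),
\]
so that $r\to0$, $\ell\le K$ and $mKr^2=K^2r^{2-d}$. We also set
\[
\Phi(\rho):=\rho^{2-d}\quad(d\ge3),\qquad
\Phi(\rho):=1+\log\frac{1+\operatorname{diam}D}{\rho}\quad(d=2).
\]
Moving points along the normals of $\Gamma$ gives diffeomorphisms $F_i:D_i\to C_i$ that are within $O(\delta)$ of the identity in $C^1$. Hence the Poincar\'e and Sobolev-type inequalities hold on $C_i$ with constants independent of $\delta$. So does the bound $|B(x,\rho)\cap C_i|\gtrsim\rho^d$ for $x\in C_i$ and $\rho\le\operatorname{diam}D$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:gamma}
For $t\ge K-1$ we have $\E(T-t)_+^p\lesssim K^{p/2}e^{-\Lambda(t)}$. If also $t=O(K)$, then
$\Prob(T>t+\sqrt K)\ge\exp\big(-\Lambda(t)-O(1+\sqrt{\Lambda(t)})\big)$.
\end{lemma}

\begin{proof}
It suffices to treat $t\ge K$. Chernoff's bound and the convexity of $\Lambda$ give $\Prob(T>t+x)\le e^{-\Lambda(t+x)}\le e^{-\Lambda(t)-\Lambda(K+x)}$ for $x\ge0$. Since $\Lambda(K+x)\gtrsim\min(x^2/K,x)$, integration gives the first claim. By Stirling's formula the density of $T$ at $x$ is of order $\sqrt K x^{-1}e^{-\Lambda(x)}$. Integrate this over $[t+\sqrt K,t+2\sqrt K]$, using $\Lambda'(x)\le(x-K)/K$ and $t-K=O(\sqrt{K\Lambda(t)})$.
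\end{proof}

Jensen's inequality and Lemma~\ref{lem:gamma} show, for large $C_0$, that
\begin{equation}\label{eq:range}
\Psi\ge(K/\mu-1)_+^p,\qquad\text{and}\qquad \mu\ge2K\ \Rightarrow\ \Psi\le1/m=o(\delta).
\end{equation}

\begin{lemma}\label{lem:regular}
There are constants $a_0>0$ and $A\ge1$, with $h:=a_0r\le\omega_d^{-1/d}r/5$ and $Ar\ge4\delta_K$, such that the following holds w.h.p. For every $i$ and $x\in C_i$, the set $B(x,h)\cap C_i$ contains at least $cK$ anchors, $B(x,4h)$ contains at most $K$, and $B(x,Ar)$ contains more than $K$.
\end{lemma}

\begin{proof}
Take an $h/2$-net of each cluster, with $O(m)$ points. For small $a_0$ and large $A$, and for each net point $z\in C_i$, the expected numbers of anchors in $B(z,h/2)\cap C_i$, $B(z,5h)$ and $B(z,Ar-h)$ are at least $2cK$, at most $K/2$ and at least $2K$, respectively. By Chernoff's bound the failure probability is $O(me^{-c'K})$, which tends to $0$ for large $C_0$.
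\end{proof}

We call $Y_m$ \emph{regular} if it has these properties. In that case anchors at distance less than $4h$ are adjacent, and all edges are shorter than $Ar$. Each anchor has $\lesssim K$ neighbors, of which $\gtrsim K$ are in its own cluster. A ball of radius $\rho\ge r$ contains $\lesssim m\rho^d$ anchors, and each cluster contains $\gtrsim m$.

Write $\Delta=\Delta_0+\Delta_\times$, where $\Delta_\times$ is the Laplacian of the cross edges, and put $\cL:=\Delta_0/(Kr^2)$. For functions and subsets of $Y_m$, let $\langle u,w\rangle_m:=m^{-1}\sum u(y)w(y)$, with norm $\|\cdot\|_m$, and $|S|_m:=\#S/m$. Define
\[
\cE(u):=\frac{u^T\Delta u}{mKr^2},\qquad \cE_0(u):=\langle\cL u,u\rangle_m\le\cE(u),\qquad Q(u):=\cE_0(u)+\|u\|_m^2 .
\]
Let $\osc(y)^2:=K^{-1}\sum_z(u(y)-u(z))^2$, the sum being over the neighbors of $y$ in its own cluster. Then $\|\osc\|_m^2=2r^2\cE_0(u)$. For $x\in C_i$, let $\cI u(x)$ be the weighted mean of $u$ over $Y_m\cap C_i$ with weights $\min\{1,(2-|x-y|/h)_+\}$.

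\begin{lemma}\label{lem:interp}
Let $Y_m$ be regular. If $x\in\Omega$ and $y\in Y_m$ lie in the same cluster and $|x-y|<h$, then $|\cI u(x)-u(y)|\lesssim\osc(y)$. Moreover,
\begin{gather}
\|\nabla\cI u\|_{L^2(\Omega)}^2\lesssim\cE_0(u),\qquad \|\cI u\|_{L^2(\Omega)}\lesssim\|u\|_m,\label{eq:I1}\\
\|u-\varphi\|_m\lesssim\|\cI u-\varphi\|_{L^2(\Omega)}+r\,\cE_0(u)^{1/2}+rL\label{eq:I2}
\end{gather}
for every $\varphi$ that is $L$-Lipschitz on each cluster. If $\bar u$ denotes the clusterwise mean of $u$, then
\begin{equation}\label{eq:poincare}
\|u-\bar u\|_m^2\lesssim\cE_0(u).
\end{equation}
Finally, for $t>0$ and $\theta:=Q(u)/t^2$,
\begin{align}
|\{|u|\ge t\}|_m&\lesssim r^2\theta+\theta\,(\|u\|_m/t)^{4/d},\label{eq:GN}\\
|\{|u|\ge t\}|_m&\lesssim r^2\theta+\begin{cases}\theta^{d/(d-2)},&d\ge3,\\ e^{-c/\theta},&d=2.\end{cases}\label{eq:Sob}
\end{align}
\end{lemma}

\begin{proof}
At most $K$ anchors contribute to $\cI u(x)$, and each is equal or adjacent to $y$. The weights are at most $1$, are $h^{-1}$-Lipschitz in $x$, and sum to at least $cK$. By Cauchy--Schwarz, both $|\cI u(x)-u(y)|$ and $h|\nabla\cI u(x)|$ are $\lesssim\osc(y)$. Squaring the second bound, averaging over the $\gtrsim K$ choices of $y$ and integrating in $x$ gives the first part of \eqref{eq:I1}. The second part is Jensen's inequality.

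Let $B_y$ be the part of $B(y,h)$ in the cluster of $y$. These sets have volume $\gtrsim r^d$, and no point lies in more than $K$ of them. So for $f\ge0$,
\begin{equation}\label{eq:transfer}
\frac1m\sum_y\frac1{|B_y|}\int_{B_y}f\lesssim\int_\Omega f .
\end{equation}
Taking $f=(\cI u-\varphi)^2$ gives \eqref{eq:I2}. With $\varphi$ the clusterwise mean of $\cI u$, the Poincar\'e inequality then gives \eqref{eq:poincare}.

If $|u(y)|\ge t$, then either $\osc(y)\ge ct$, or $|\cI u|\ge t/2$ throughout $B_y$. Hence \eqref{eq:transfer} gives $|\{|u|\ge t\}|_m\lesssim r^2\theta+|\{|\cI u|\ge t/2\}|$. Now \eqref{eq:GN} follows from the Gagliardo--Nirenberg inequality $\int|f|^{2+4/d}\lesssim\|f\|_{H^1}^2\|f\|_{L^2}^{4/d}$. The bound \eqref{eq:Sob} follows from Sobolev's inequality if $d\ge3$, and from Trudinger's inequality $\int\exp(cf^2/\|f\|_{H^1}^2)\lesssim1$ if $d=2$.
\end{proof}

Let $g(x,\cdot):=m(\cL+1)^{-1}\1_{\{x\}}$ be the Green function of the graph without its cross edges. It is symmetric and nonnegative, and $\langle g(x,\cdot),1\rangle_m=1$. The next proof adapts the classical combination of a level set estimate with De Giorgi's iteration; compare \cite{GW}.

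\begin{lemma}\label{lem:green}
If $Y_m$ is regular, then $g(x,y)\lesssim\Phi(r+|x-y|)+mr^2\,\1_{\{x=y\}}$.
\end{lemma}

\begin{proof}
In this proof, edges and neighbors are those inside the clusters. Fix $x$ and write $g=g(x,\cdot)$. The equation at $x$ gives
\begin{equation}\label{eq:diag}
g(x)\le\max_{z\ne x}g(z)+Cmr^2 ,
\end{equation}
so it suffices to bound $g$ away from $x$. Choose $y\ne x$ maximizing $g(y)/\Phi(r+|x-y|)$, and put $t:=g(y)$ and $\rho:=r+|x-y|$. We must show that $t\lesssim\Phi(\rho)$, so we may assume that $t/\Phi(\rho)$ exceeds a large constant. We claim that
\begin{equation}\label{eq:claim}
|\{g\ge t/2\}|_m\gtrsim\rho^d .
\end{equation}
This suffices. Indeed, $u:=\min(g,t/2)$ satisfies $Q(u)\le\langle(\cL+1)g,u\rangle_m=u(x)\le t/2$. By \eqref{eq:Sob} and \eqref{eq:claim}, we have $\rho^d\lesssim r^2/t+t^{-d/(d-2)}$ if $d\ge3$, and $\rho^2\lesssim r^2/t+e^{-ct}$ if $d=2$. As $\rho\ge r$, both give $t\lesssim\Phi(\rho)$.

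To prove the claim, note that $t$ is at most the mean of $g$ over the neighbors of $y$. By the choice of $y$, every neighbor $z\ne x$ has $g(z)\lesssim t$. If $x$ is a neighbor, then $\rho\asymp r$, and by \eqref{eq:diag} it contributes at most $C(t/K+r^{2-d})\le t/8$ to the mean. So a fixed positive fraction of the neighbors have $g\ge3t/4$, and
\begin{equation}\label{eq:seed}
|\{g\ge3t/4\}\cap B(y,Ar)|_m\gtrsim r^d .
\end{equation}
This proves \eqref{eq:claim} when $\rho\le8Ar$.

Let $\rho>8Ar$. Then $B(y,\rho/2)$ does not contain $x$, and on this ball $\cL g\le0$ and $g\lesssim t$. For $j\ge0$ set
\[
t_j:=\frac{3-2^{-j}}4,\qquad \rho_j:=\frac{(1+2^{-j})\rho}{8},\qquad q_j:=|\{g/t>t_j\}\cap B(y,\rho_j)|_m .
\]
Let $w:=(g/t-t_j)_+$, so that $\cL w\le0$ and $w\lesssim1$ on $B(y,\rho/2)$. Let $0\le\chi\le1$ equal $1$ on $B(y,\rho_{j+1})$, vanish outside $B(y,\rho_j)$, and have Lipschitz constant $\lesssim2^j/\rho$. Then
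\[
\cE_0(\chi w)=\langle\cL w,\chi^2w\rangle_m+\frac1{mKr^2}\sum_{\text{edges }zz'}w(z)w(z')(\chi(z)-\chi(z'))^2\lesssim4^j\rho^{-2}q_j ,
\]
because each contributing edge lies in $B(y,\rho/2)$ and has an endpoint counted by $q_j$. Also $\|\chi w\|_m^2\lesssim q_j$. On the set counted by $q_{j+1}$ we have $\chi w\ge2^{-j-3}$, and $r^2\lesssim q_j^{2/d}$ by \eqref{eq:seed}. Thus \eqref{eq:GN} gives
\[
q_{j+1}/\rho^d\le C\,64^j\,(q_j/\rho^d)^{1+2/d}.
\]
If $q_0/\rho^d$ were below a small constant, induction would give $q_j\le 8^{-dj}q_0\to0$, contrary to \eqref{eq:seed}. This proves \eqref{eq:claim}.
\end{proof}

We turn to the cross edges. The \emph{depth} of $x\in\Omega$ is $t_x:=\dist(x,\Gamma)-\delta/2$.

\begin{lemma}\label{lem:geometry}
Let $x\in\Omega$ and $\eta>0$, and suppose that $\delta$, $\eta$ and $\dist(x,\Gamma)$ are at most $Ar$. Put $B:=B(x,\delta+\eta)$.
\begin{enumerate}
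\item[(i)] $|B\cap\Omega|\ge\frac12\omega_d(\delta+\eta)^d-Cr^{d+1}$.
\item[(ii)] If $t_x\le\eta$, then $|B\cap\Omega|\le\frac12\omega_d\delta^d+Cr^{d-1}\eta+Cr^{d+1}$.
\item[(iii)] The part of $B$ in clusters other than that of $x$ is empty if $t_x\ge\eta$. Its volume is always $\lesssim(\delta+\eta)^{(d-1)/2}\eta^{(d+1)/2}$, and is of this order if $t_x\le\eta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each wall of the gap has tangent balls of a fixed radius on both sides. On the scale $r$ it therefore stays within $O(r^2)$ of its tangent plane, which gives (i). Let $x'$ be the wall point nearest to $x$. The ball $B(x',\delta)$ meets only the cluster of $x$, in volume $\frac12\omega_d\delta^d+O(r^{d+1})$. If $t_x\le\eta$, then $B\subset B(x',\delta+2\eta)$, which gives (ii). The opposite wall is at distance $\delta+t_x$ from $x$. Comparison with its two tangent balls shows that the part of $B$ beyond it lies between the spherical caps of $B$ of heights $(\eta-t_x)_+/2$ and $2(\eta-t_x)_+$. This gives (iii).
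\end{proof}

If $\delta>Ar$, a regular sample has no cross edges. For the rest of this subsection let $\delta\le Ar$. Divide $\Gamma$ into the Voronoi cells of a maximal $r$-separated subset. A \emph{patch} $P$ is such a cell together with a choice of side. It has a center $z_P$ and area $|P|\asymp r^{d-1}$. An ordered pair $(x,y)\in\Omega^2$ is a \emph{candidate} for $P$ if $x$ lies on the chosen side and projects into $P$, $y$ lies on the other side, and $|x-y|\le Ar$. Let $N_P$ count the candidate pairs of anchors for which $y$ is one of the $K$ nearest neighbors of $x$. For a regular sample, $\sum_PN_P$ counts each cross edge once or twice.

Since $mr^2\ge K\to\infty$, we can couple $Y_m$ with Poisson processes $Y^-\subset Y^+$ of intensities $m(1-r)\nu$ and $m(1+r)\nu$, the first an independent thinning of the second, so that w.h.p.\ $Y^-\subset Y_m\subset Y^+$. Let $N_P^\pm$ count the candidate pairs $(x,y)$ in $Y^\pm$ for which $B(x,|x-y|)$ contains fewer than $K$ points of $Y^\mp\setminus\{x\}$. Then $N_P^-\le N_P^+$ always, and w.h.p.
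\[
N_P^-\le N_P\le N_P^+\quad\text{for all }P .
\]
The variables $N_P^\pm$ depend only on points within $O(r)$ of $z_P$. So the patches fall into a bounded number of classes, and counts for different patches in one class are independent.

\begin{lemma}\label{lem:moments}
Let $S:=T/\mu-1$. There is a constant $C_1$ such that, with
\[
\Psi_+:=\E(S+C_1\delta)_+^p,\qquad \Psi_-:=\E\min\{1,(S-C_1\delta)_+\}^p,
\]
the following hold for every patch.
\begin{enumerate}
\item[(a)] If $\mu\le3K/4$, then $\E N_P^-\gtrsim K^2$ and $\E(N_P^+)^2\lesssim K^4$.
\item[(b)] If $\mu\ge3K/4$, then $\Psi_\pm^{1/p}=\Psi^{1/p}+O(\delta)$, $\E N_P^+\lesssim K^2\Psi_+$ and $\E(N_P^+)^2\lesssim K^4\Psi_+$. If also $\mu\le2K$, then $\E N_P^-\gtrsim K^2\Psi_-$.
\item[(c)] If $\mu\ge3K/4$ and $\Psi\le\delta^{1/2}$, then
\[
\E[N_P^+(N_P^+-1)]\lesssim K^4\Psi_+\ell^{-p},\qquad \E(N_P^+)^2\lesssim K^4\Psi_+\ell^{-2}.
\]
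\end{enumerate}
\end{lemma}

\begin{proof}
A Poisson variable of mean $t$ is less than $K$ with probability $\Prob(T>t)$. So the Mecke formula \cite[Chapter~4]{LP} gives
\begin{equation}\label{eq:mecke}
\E N_P^\pm\asymp m^2\iint_{\text{candidates}}\Prob\big(T>m(1\mp r)\,\nu(B(x,|x-y|))\big)\,dx\,dy .
\end{equation}

(a) Let $\varepsilon$ be a small constant. By Lemma~\ref{lem:geometry}, the candidates with $|x-y|<\delta+\varepsilon r$ have measure $\gtrsim r^{2d}$, and for them the threshold for $T$ in \eqref{eq:mecke} is at most $0.9K$. This gives the first bound. The second holds because $N_P^+$ is at most the square of a Poisson variable of mean $O(K)$.

(b) Here $\delta\asymp r$. Since $2\mu\ge3K/2$, Lemma~\ref{lem:gamma} gives $\E(S-1)_+^p\le m^{-p}$ for large $C_0$. The estimate for $\Psi_\pm^{1/p}$ now follows from Minkowski's inequality.

For a candidate put $s(x,y):=|x-y|/\delta-1$, which lies in a bounded subset of $[0,\infty)$. By Lemma~\ref{lem:geometry}(i) and (ii), the probability in \eqref{eq:mecke} lies between
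\[
\Prob(S-C_1\delta>Cs(x,y))\quad\text{and}\quad\Prob(S+C_1\delta>s(x,y)).
\]
By part (iii), the candidates with $s(x,y)<s$ have measure
\[
\lesssim r^{d-1}\cdot s\delta\cdot r^ds^{(d+1)/2}\asymp r^{2d}s^p .
\]
This order is attained when $s\le1$ and $\mu\le2K$, since then $2\delta\le Ar$. Fubini's theorem gives both first moment bounds.

For the second moment, order two distinct counted pairs by their values of $s$. This shows that $N_P^+(N_P^+-1)$ is at most twice the sum, over counted pairs $(x,y)$, of the number $M(x,y)$ of other candidates in $Y^+$ with no larger value of $s$. Apply the Mecke formula to $(x,y)$. The event that this pair is counted is decreasing in the remaining marked Poisson process, while $M(x,y)$ is increasing. By the Harris inequality \cite[Chapter~20]{LP} their covariance is at most zero. With $s=s(x,y)$, candidates sharing an endpoint with $(x,y)$ contribute $\lesssim Ks^{p-1}$ to $\E M(x,y)$, and the others contribute $\lesssim K^2s^p$. Hence, with $R:=(S+C_1\delta)_+$,
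\begin{equation}\label{eq:second}
\E[N_P^+(N_P^+-1)]\lesssim K^2\,\E\big[R^p\big(K\min(R,1)^{p-1}+K^2\min(R,1)^p\big)\big].
\end{equation}
The right side is $\lesssim K^4\Psi_+$, which completes (b).

(c) The function $f(s):=\Prob(S+C_1\delta>s)$ is log-concave, because $T$ has a log-concave density. We have $f(-1)=1$, and Markov's inequality gives $f(1/\ell)\le\ell^p\Psi_+\le e^{-\ell/3}$. So the slope of $\log f$ beyond $1/\ell$ is at most $-\ell/4$, and
\[
f(s)\le\ell^p\Psi_+e^{-(\ell s-1)/4}\qquad(s\ge1/\ell).
\]
Splitting $\E R^{p+b}=\int_0^\infty f(s)\,d(s^{p+b})$ at $1/\ell$ gives $\E R^{p+b}\lesssim\ell^{-b}\Psi_+$ for $b=p-1$ and $b=p$. Insert this in \eqref{eq:second}, and use $K\ge\ell$ and $p>2$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume that $Y_m$ is regular. By \eqref{eq:range}, $\mu\ge(1-o(1))K$. Let $e(y)$ be the number of cross edges at $y$, and define
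\[
V:=\max_{x\in Y_m}\frac1{mKr^2}\sum_{y}g(x,y)\,e(y).
\]
Fix a small $\gamma>0$. We first show that, if $C_0$ is large in terms of $\gamma$, then
\begin{equation}\label{eq:V}
V\lesssim\gamma+\varepsilon_0\quad\text{w.h.p.},
\end{equation}
with a constant independent of $\gamma$ and $\varepsilon_0$. If $\delta>Ar$ then $V=0$. Otherwise $\delta\asymp r$, Lemma~\ref{lem:moments}(b) and (c) apply, and $\Psi_+\lesssim\varepsilon_0r$.

\smallskip\noindent\emph{Step 1: local bounds.}
Condition on an anchor $x$ within $Ar$ of $\Gamma$. By Lemma~\ref{lem:geometry}(i), the expected number of other anchors in $B(x,(1+\gamma)\delta)$ is at least $(1+\gamma/2)K$. Chernoff's bound and a union bound show that w.h.p.\ all cross edges are shorter than $(1+\gamma)\delta$. Their endpoints then have depth less than $\gamma\delta$.

The expected number of anchors of such depth over a patch is $\lesssim\gamma K$. By Lemma~\ref{lem:geometry}(iii), so is the expected number in $B(x,(1+\gamma)\delta)$ across the gap. A second use of Chernoff's bound gives, w.h.p.,
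\[
\max_ye(y)\lesssim\gamma K,\qquad \max_PN_P\le C\gamma^2K^2\le\gamma K^2 .
\]
For $d=2$ we need more. Here $p=5/2$ and $K^2/\ell\to\infty$, so Lemma~\ref{lem:moments}(c) gives
\[
\Prob\big(\max_PN_P^+>\gamma K^2/\ell\big)\lesssim r^{-1}\Psi_+\ell^{-5/2}(\ell/\gamma)^2\to0 .
\]
Set $b:=\gamma$ if $d\ge3$ and $b:=\gamma/\ell$ if $d=2$, and let $\xi_P:=\min(N_P^+/K^2,b)$. Then w.h.p.\ $N_P\le K^2\xi_P$ for all $P$, and $\E\xi_P\lesssim\varepsilon_0r$.

\smallskip\noindent\emph{Step 2: summing over the gap.}
For two patches put $\rho_{PP'}:=r+|z_P-z_{P'}|$ and $w_{PP'}:=r^{d-2}\Phi(\rho_{PP'})$. Both ends of a pair counted by $N_P$ are within $O(r)$ of $z_P$. Apply Lemma~\ref{lem:green} and replace $x$ by its nearest patch center. This gives, w.h.p.,
\[
V\lesssim\gamma+\max_{P'}\sum_Pw_{PP'}\xi_P .
\]
Let $\theta:=\ell/(4\gamma)$. We have $\exp(\theta b\,w_{PP'})\lesssim\rho_{PP'}^{-1/4}$. For $d=2$ this is immediate. For $d\ge3$ it follows from $\ell r/\rho\le(\log(1/\rho))_+ +1$, valid for $\rho\ge r$.

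Fix $P'$ and sum over one class of independent patches. Since $e^s-1\le se^s$,
\begin{align*}
\log\E\exp\Big(\theta\sum_Pw_{PP'}\xi_P\Big)
&\lesssim\theta\varepsilon_0\,r^{d-1}\sum_P\Phi(\rho_{PP'})\rho_{PP'}^{-1/4}\\
&\lesssim\theta\varepsilon_0\int_0^{1}\Phi(\rho)\rho^{d-2-1/4}\,d\rho\ \lesssim\ \theta\varepsilon_0 .
\end{align*}
So this sum exceeds $C\varepsilon_0+4d\gamma$ with probability at most $e^{-d\ell}=r^d$. There are $O(r^{1-d})$ choices of $P'$ and of the class, which proves \eqref{eq:V}.

\smallskip\noindent\emph{Step 3: the eigenvectors.}
Averaging over $x$ in the definition of $V$ gives $(mKr^2)^{-1}\sum_ye(y)\le V$. The min--max principle, applied to the span of the cluster indicators, shows that the $k$ smallest eigenvalues of $\Delta/(Kr^2)$ are $\lesssim V$. Let $u$ be an eigenvector for one of them, $\lambda$, with $\|u\|_m=1$. Then
\[
(\cL+1)(u-\bar u)=\lambda u-\frac{\Delta_\times u}{Kr^2}+(u-\bar u).
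\]
Pair this with $g(x,\cdot)$ and use $|\Delta_\times u(y)|\le2e(y)\|u\|_\infty$. We obtain
\[
|u(x)-\bar u(x)|\le(\lambda+2V)\|u\|_\infty+\langle g(x,\cdot),|u-\bar u|\rangle_m .
\]
Let $r\le\rho\le1$. By Lemma~\ref{lem:green}, anchors within $\rho$ of $x$ contribute $\lesssim\rho\|u\|_\infty$ to the last term. By \eqref{eq:poincare}, the others contribute $\lesssim\Phi(\rho)\sqrt\lambda$. Hence
\[
\|u-\bar u\|_\infty\lesssim(V+\rho)\|u\|_\infty+\Phi(\rho)\sqrt V .
\]
Also $\|\bar u\|_\infty\lesssim1$. Given $\eta>0$, we can therefore choose $\rho$, then $\gamma$ and $\varepsilon_0$, and then $C_0$, so that w.h.p.\ $\|u-\bar u\|_\infty\le\eta$ for all $k$ eigenvectors.

\smallskip\noindent\emph{Step 4: the labels.}
The anchors of $C_i$ are now embedded within $\sqrt k\,\eta$ of a point $\zeta_i\in\R^k$. Orthonormality gives $\sum_i|Y_m\cap C_i|_m\,\zeta_i\zeta_i^T=I+O(\eta)$. So the $k$ vectors $|Y_m\cap C_i|_m^{1/2}\zeta_i$ are orthonormal up to $O(\eta)$, and $|\zeta_i-\zeta_j|\ge1$ for $i\ne j$ if $\eta$ is small.

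The optimal mean $k$-means cost is at most $k\eta^2$, and each cluster has $\gtrsim m$ anchors. Hence each $\zeta_i$ has one of the $k$ optimal centers within $O(\eta)$. For a small enough constant $\eta$, all anchors are therefore labeled correctly. Finally, every point of $\Omega$ has an anchor of its own cluster within distance $h<\delta$, so its nearest anchor belongs to that cluster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
By \eqref{eq:range} we have $\mu\le2K$, so $\delta\le Ar$. Put $Z_P:=N_P^-/\E N_P^-$. We claim that
\begin{equation}\label{eq:dense}
\Xi:=\min_P\frac{\E N_P^-}{K^2r}\to\infty,\qquad r\ell\,\max_P\E Z_P^2\to0 .
\end{equation}
If $\mu\le3K/4$, this is Lemma~\ref{lem:moments}(a). Otherwise $\delta\asymp r$ and $\Psi_\pm\asymp\Psi$, so $\Xi\gtrsim\Psi/\delta$. Moreover $\E Z_P^2\lesssim\delta^{-1/2}$ if $\Psi>\delta^{1/2}$, by part (b), and $\E Z_P^2\lesssim\ell^{-2}/\Psi$ if $\Psi\le\delta^{1/2}$, by part (c). This proves \eqref{eq:dense}.

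\smallskip\noindent\emph{Step 1: functions of bounded energy do not jump.}
Fix a unit normal field $\mathbf n$ on $\Gamma$, and use only the patches on its positive side. For $f\in H^1(\Omega)$ define the mean jump
\[
J_P(f):=\frac1{r|P|}\int_P\int_0^r\Big[f\big(z+(\tfrac\delta2+t)\mathbf n(z)\big)-f\big(z-(\tfrac\delta2+t)\mathbf n(z)\big)\Big]\,dt\,dz .
\]
We show that, for each continuous $\varphi:\Gamma\to[-1,1]$,
\begin{equation}\label{eq:nojump}
\sup_{\cE(u)+\|u\|_m^2\le1}\Big|\sum_P|P|\,\varphi(z_P)\,J_P(\cI u)\Big|\to0\quad\text{in probability}.
\end{equation}
Suppose that $Y_m$ is regular and $Y^-\subset Y_m\subset Y^+$. Every pair $(x,y)$ counted by $N_P^-$ is then an edge. Use Lemma~\ref{lem:interp}, and the Poincar\'e inequality on a normal cylinder of size $O(r)$ on each side of the gap. They give
\[
J_P(\cI u)^2\lesssim(u(x)-u(y))^2+\osc(x)^2+\osc(y)^2+r^{2-d}\int_{B(z_P,Cr)\cap\Omega}|\nabla\cI u|^2 .
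\]
Sum over all these pairs. Degrees are $\lesssim K$, we have $N_P^-\lesssim K^2$, and the balls have bounded overlap. Therefore $\sum_PN_P^-J_P(\cI u)^2\lesssim K^2r^{2-d}\cE(u)$, and so
\[
\sum_P|P|\,Z_P\,J_P(\cI u)^2\lesssim\cE(u)/\Xi .
\]
The sum $\sum_P|P|Z_P$ has bounded mean. By Cauchy--Schwarz, \eqref{eq:nojump} therefore holds with a factor $Z_P$ inserted in each term.

To remove that factor, view $J_P$ as an element of the Hilbert space $H^1(\Omega)^*$. It is a difference of two averages with densities $\lesssim r^{-d}$. So $\|J_P\|^2\lesssim\Phi(r)$ by the Sobolev or Trudinger inequality. Independence within classes and \eqref{eq:dense} give
\[
\E\Big\|\sum_P|P|\varphi(z_P)(Z_P-1)J_P\Big\|^2\lesssim r^{d-1}\Phi(r)\max_P\E Z_P^2\lesssim r\ell\max_P\E Z_P^2\to0 .
\]
Together with \eqref{eq:I1}, this proves \eqref{eq:nojump}.

The remaining steps follow the variational scheme of \cite{GS}. We give the details because our domain varies with $n$, and $K/\log m$ may be bounded.

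\smallskip\noindent\emph{Step 2: reduction to a deterministic sequence.}
Put $\alpha:=\omega_d^{-1/d}$. For $0<\varepsilon<a_0$, let $Y(x):=Y_m\cap B(x,\varepsilon r)$. Call $x$ \emph{$\varepsilon$-typical} if $\#Y(x)$ is within a factor $1\pm\varepsilon$ of $K\omega_d\varepsilon^d$ and
\[
\#\big(Y_m\cap B(x,(\alpha-\varepsilon)r)\big)\le K<\#\big(Y_m\cap B(x,(\alpha+\varepsilon)r)\big).
\]
By Chebyshev's inequality, each fixed $x\in D\setminus\Gamma$ is typical w.h.p. So the volume of the atypical part of $D$ tends to $0$ in probability.

Let $n_y$ be the number of points of $X_n$ whose nearest anchor is $y$, and put $M_n:=m\sum_y(n_y/n)^2$. If two non-anchors $x,x'$ have the same nearest anchor, then one of the balls of radius $|x-x'|/2$ about them contains no anchor. This has probability $\lesssim\int_{\R^d}e^{-cm|z|^d}dz\lesssim1/m$. Hence $\E M_n\lesssim(m/n^2)(n+n^2/m)\lesssim1$.

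Suppose that the theorem fails. Then, for some $\eta>0$ and along a subsequence, the output is at distance at least $\eta$ from $\mathcal P(D)$ with probability at least $\eta$. By a diagonal argument we can select one such outcome for each $n$, so that the selected sequence has the following properties.
\begin{itemize}
\item The sets $Y_m$ are regular, and $M_n$ is bounded.
\item The empirical measures of $X_n$ and $Y_m$ converge weakly to $\1_D\,dx$.
\item For each rational $\varepsilon\in(0,a_0)$, the atypical volume tends to $0$.
\item The convergence \eqref{eq:nojump} holds for a countable dense set of $\varphi$.
\end{itemize}
We obtain a contradiction by showing that a subsequence of the selected outputs converges to a member of $\mathcal P(D)$.

\smallskip\noindent\emph{Step 3: the limit energy.}
Let $\cE(u_n)+\|u_n\|_m^2$ be bounded. By \eqref{eq:I1}, after passing to a subsequence, the functions $(\cI u_n)\circ F_i$ converge to a function $v$, weakly in $H^1(D_i)$ and strongly in $L^2(D_i)$. Their traces on $\Gamma$ converge in $L^2$. Replacing the average over $t$ in $J_P$ by the value at $t=0$ changes the sum in \eqref{eq:nojump} by
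\[
\lesssim\int_{\{0<t_x<r\}}|\nabla\cI u_n|=O(\sqrt r).
\]
So \eqref{eq:nojump} says that the two traces of $v$ on $\Gamma$ agree. Thus $v\in H^1(D)$.

By \eqref{eq:I2}, $\limsup\|u_n-\varphi\|_m\lesssim\|v-\varphi\|_{L^2(D)}$ for all $\varphi\in C_c^\infty(\R^d)$. It follows that the empirical law of $(y,u_n(y))$ converges in the $2$-Wasserstein metric to the law of $(x,v(x))$, with $x$ uniform on $D$. The same holds for vector-valued $u_n$.

With $\sigma:=\alpha^2/(2d+4)$, we next prove that
\begin{equation}\label{eq:Gamma}
\liminf\cE(u_n)\ge\sigma\int_D|\nabla v|^2,\qquad
\limsup\cE(\varphi)\le\sigma\int_D|\nabla\varphi|^2\quad(\varphi\in C_c^\infty(\R^d)).
\end{equation}
Fix a rational $\varepsilon\in(0,a_0)$. Fubini's theorem gives
\begin{equation}\label{eq:identity}
2\cE(u)=\iint\frac1{(K\omega_d\varepsilon^d)^2}\sum_{\substack{y\in Y(x),\ y'\in Y(x+rz)\\ y\sim y'}}\frac{(u(y)-u(y'))^2}{r^2}\,dx\,dz .
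\end{equation}
Suppose that $x$ and $x+rz$ are typical. If $|z|<\alpha-4\varepsilon$, all distinct $y\in Y(x)$ and $y'\in Y(x+rz)$ are adjacent. If $|z|>\alpha+4\varepsilon$, none are. Note also that $\int_{|z|<\alpha}(\zeta\cdot z)^2dz=2\sigma|\zeta|^2$ for $\zeta\in\R^d$.

For $u=\varphi$, the integrand in \eqref{eq:identity} is bounded in terms of $\varepsilon$ and $\varphi$. It vanishes unless $\dist(x,D)<r$ and $|z|\le A+2\varepsilon$. So atypical points contribute $o(1)$, and
\[
\limsup2\cE(\varphi)\le(1+\varepsilon)^2\int_D\int_{|z|\le\alpha+4\varepsilon}\big(|\nabla\varphi\cdot z|+2\varepsilon\|\nabla\varphi\|_\infty\big)^2dz\,dx .
\]

For the lower bound, let $\tilde u_n(x)$ be the mean of $u_n$ over $Y(x)$ if $x$ is typical, and $\cI u_n(x)$ otherwise. By Lemma~\ref{lem:interp}, $\tilde u_n-\cI u_n$ has $L^2$ norm $O(r)$ on compact subsets of $D\setminus\Gamma$. Let $D'$ be open with compact closure in $D\setminus\Gamma$. The quotients $(\tilde u_n(x+rz)-\tilde u_n(x))/r$ are then bounded in $L^2(D'\times B(0,\alpha))$. They converge to $\nabla v(x)\cdot z$ as distributions, and hence weakly. The weak limit is unchanged if we set them to zero where $x$ or $x+rz$ is atypical. Jensen's inequality in \eqref{eq:identity} and weak lower semicontinuity give
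\[
\liminf2\cE(u_n)\ge(1-\varepsilon)^2\int_{D'}\int_{|z|<\alpha-4\varepsilon}(\nabla v\cdot z)^2\,dz\,dx .
\]
Letting $\varepsilon\to0$ and $D'\uparrow D\setminus\Gamma$ proves \eqref{eq:Gamma}.

\smallskip\noindent\emph{Step 4: the partition of the anchors.}
Let $\lambda_1\le\dots\le\lambda_k$ be the smallest Neumann eigenvalues of $D$. Let $u_{n,1},\dots,u_{n,k}$ be the eigenvectors used by the algorithm, scaled so that $\|u_{n,j}\|_m=1$. Smooth functions are dense in $H^1(D)$, so the min--max principle and \eqref{eq:Gamma} give $\limsup\cE(u_{n,j})\le\sigma\lambda_j$. By Step~3, along a subsequence these vectors converge to orthonormal functions $v_j\in H^1(D)$ with $\int_D|\nabla v_j|^2\le\lambda_j$. By induction on $j$, each $v_j$ is a Neumann eigenfunction with eigenvalue $\lambda_j$. Write $v=(v_1,\dots,v_k)$.

We pass to the limit in $k$-means as in \cite{Pol}. Along a subsequence, each optimal center converges or tends to infinity. By Wasserstein convergence, the finite limits attain the optimal cost for $v$. The law of $v$ has at least $k$ points in its support, since the $v_j$ are linearly independent. Fewer than $k$ distinct centers are therefore never optimal, and the centers converge to distinct points $c_1,\dots,c_k$.

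Let $E$ be the set on which $c_i$ and $c_j$ are both nearest to $v$, where $i\ne j$. Optimal centers are the means of their cells however ties are broken. Assigning $E$ first to $i$ and then to $j$ gives $\int_E(v-c_i)=0=\int_E(v-c_j)$, so $|E|=0$. Hence the centers define a partition $(A_i)\in\mathcal P(D)$, and for continuous $\varphi$,
\begin{equation}\label{eq:anchors}
\frac1m\sum_{y\in Y_m\cap\widehat C_i}\varphi(y)\to\int_{A_i}\varphi .
\end{equation}

\smallskip\noindent\emph{Step 5: the remaining points.}
Pass to a subsequence along which each $\1_{\widehat C_i}\nu_n$ has a weak limit $\vartheta_i$. Then $\sum_i\vartheta_i=\1_D\,dx$. Each data point is within $h\to0$ of its nearest anchor. By Cauchy--Schwarz and \eqref{eq:anchors},
\[
\Big|\int\varphi\,d\vartheta_i\Big|=\lim\Big|\sum_{y\in Y_m\cap\widehat C_i}\frac{n_y}n\varphi(y)\Big|\le\Big(\sup_nM_n\int_{A_i}\varphi^2\Big)^{1/2}.
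\]
So $\vartheta_i$ is concentrated on $A_i$, which forces $\vartheta_i=\1_{A_i}dx$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(a) By the monotonicity of $\Psi/\delta$, we may assume that $\mu\ge K$ and $\beta<\infty$. Then $\mu=O(K)$, and Lemma~\ref{lem:gamma} gives $\Psi=m^{-\kappa p/2-\beta+o(1)}$. Also $\delta=m^{-(1-\kappa)/d+o(1)}$. Since $(1-\kappa)/d-\kappa p/2=\beta_*$, we have $\Psi/\delta=m^{\beta_*-\beta+o(1)}$, and the theorems apply.

(b) By monotonicity we may assume that $0\le s\to0$. The condition $\kappa>\kappa_d$ implies $K^{-1/2}=o(\delta_K^{1/p})$. By Minkowski's inequality,
\[
\Psi^{1/p}=(1-s)^{-d}-1+O(K^{-1/2})=(d+o(1))\,s+o(\delta_K^{1/p}).
\]
As $\delta/\delta_K\to1$ and $1/p=2/(d+3)$, the theorems apply again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
By \eqref{eq:poincare}, w.h.p.\ the anchors of each cluster span a connected graph. The whole graph is then connected if some edge crosses each component of $\Gamma$. We may assume that $\delta\le Ar$. Let $N^\pm$ be the sum of the $N_P^\pm$ over one component of $\Gamma$. Its variance is $\lesssim\sum_P\E(N_P^+)^2$.

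(a) By \eqref{eq:range}, $3K/4\le\mu\le2K$. Lemma~\ref{lem:moments} gives $\E N^\pm=\Theta(K^2\delta^{2-d})$ and $\operatorname{Var}N^\pm/(\E N^\pm)^2=O(r^{d-2}\ell^{-2})$. Now apply Chebyshev's inequality.

(b) Here $\mu\delta\to0$, so changing $\mu$ by $C_1\mu\delta$ changes $\Lambda(\mu)$ by $o(1)$. If $\beta>1-1/d$, Lemmas~\ref{lem:gamma} and~\ref{lem:moments} give $\E N^+\le m^{1-1/d+o(1)}e^{-\Lambda(\mu)}\to0$. If $\beta<1-1/d$, then $\mu\le2K$ for large $C_0$, and $\Psi_\pm=m^{-\beta+o(1)}$. Hence $\operatorname{Var}N^-/(\E N^-)^2\lesssim r^{d-1}\Psi_+/\Psi_-^2\to0$.
\end{proof}

\begin{proof}[Proof of the entries of Table~\ref{tab:test}]
Corollary~\ref{cor:explicit}(a) with $\kappa=0$ and Proposition~\ref{prop:graph}(b) give everything except the last value of the ARI. Let the longest side of the box be $0<x_1<L$. Up to signs, $v=(1,\sqrt2\cos(\pi x_1/L))$. A partition by nearest centers is a cut $x_1=\tau L$, and its cost is
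\[
1-\frac{2\sin^2(\pi\tau)}{\pi^2\tau(1-\tau)} .
\]
We have $\sin(\pi\tau)\le4\tau(1-\tau)$, with equality at $\tau=1/2$, so the unique minimizer is $\tau=1/2$. By Theorem~\ref{thm:blind} and symmetry, $\#(\widehat C_i\cap C_j)/n\to|D_j|/2$ in probability. Put $s:=|D_1|^2+|D_2|^2$. After division by $\binom n2$, the numerator of the ARI tends to $\sum_{i,j}(|D_j|/2)^2-s/2=0$, and its denominator tends to $\frac12(\frac12+s)-s/2=\frac14$.
\end{proof}

\section{Further comments on resolution}\label{app:further}

The theorems concern the unnormalized Laplacian, a uniform density, and a gap that stays away from $\partial D$. These assumptions make the threshold the same along the whole gap. We have not tried to optimize $C_0$. Theorem~\ref{thm:blind} is a lower bound for AnchorNN and for full spectral clustering on the same type of graph, and it says nothing about other algorithms.

We also leave open the case where $\Psi/\delta$ is bounded but exceeds $\varepsilon_0$. The analogy with the Neumann sieve suggests that the gap then acts as a partly permeable wall, so that the outcome depends on the shapes of the clusters. We have not proved this, and none of the results above uses it.

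\end{appendices}

\end{document}
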